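# CONJUGATE DIRECTIONS AND THE NUMBER OF MEASUREMENTS NEEDED TO SOLVE A LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm learns a real or complex system $Ax=b$ of order $n$ through the exact values of adaptively chosen functions of the data. When the functions are arbitrary linear functionals, the exact solution is shown to take precisely $n(n+3)/2$ values, or $n(n+1)/2$ if $b$ is known. A conjugate direction method attains these numbers. On almost every system it solves, any algorithm attaining them ends with the same information as such a method. When the functions are polynomials of degree at most $d$, even one component of the solution takes at least $n(n+3)/(d(d+3))$ values. The lower bounds apply to all measurable algorithms, randomized or not, that succeed with positive probability on data having a density. For linear measurements, exact counts are also found for real positive definite systems, generic band systems, and real least squares problems.

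## 1. Introduction

In this paper we determine how much must be learned about a nonsingular matrix $A$ of order $n$ and a vector $b$ in order to solve

$$Ax=b. \tag{1.1}$$

An algorithm will be charged one unit for each *measurement*, that is, for each value of a scalar function of $A$ and $b$. It may choose each function in the light of the earlier values, and all other computation is free.

Stewart [17] calls nonsingular matrices $U=(u_1,\dots,u_n)$ and $V=(v_1,\dots,v_n)$ an *$A$-conjugate pair* if $V^HAU$ is lower triangular. He shows that the following iteration then ends with $x_n=A^{-1}b$, and that many standard methods are instances of it.

(1.2)

1) For $k=1,2,\dots,n$
   1) $\rho_k=v_k^H(b-Ax_{k-1})$
   2) $x_k=x_{k-1}+\rho_ku_k/(v_k^HAu_k)$.

The entries below the diagonal of $V^HAU$ are never required individually. A pair and its diagonal can be found from $n(n+1)/2$ linear measurements, and the $\rho_k$ take $n$ more. Thus (1.1) can be solved while $n(n-1)/2$ degrees of freedom of the data remain unexamined. We ask whether any method can leave more unexamined, and whether conjugacy is the only way of leaving this many.

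Rabin [15] proved that the count $n(n+3)/2$ is minimal when each measurement is the scalar product of one row of $(A,b)$ with a chosen vector. For measurements $v^TAu$ over a finite field, Childs, Hung, and Li [6] give a lower bound of order $n^2$. Lower bounds of order $n$ on the number of matrix-vector products are proved in [2] and [7]. Kacham and Woodruff [10] allow general linear measurements and bound the number of adaptive rounds for several matrix problems. Some restriction on the measurements is unavoidable: Krieg, Novak, and Ullrich [11] recover any vector to any accuracy from logarithmically many continuous ones.

The difficulty in the general problem is that a solution can be *verified* with $n$ linear measurements, the components of $b-Ax$. A better lower bound must use the fact that the measurements were chosen before $x$ was known. In §2 we show that an algorithm which computes a rational function of the data must also exclude its poles. For linear measurements it follows that an algorithm which solves (1.1) has determined $\det A$.

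In §3 we combine this with Gerstenhaber's theorem on spaces of nilpotent matrices [9]. The inequality in that theorem extends Rabin's count to arbitrary linear measurements, and its case of equality produces a conjugate pair. Structured systems are treated in the same way. Section 4 concerns polynomial measurements, such as $\|b-Ax\|^2$ or $v^TA^2u$ for real data, and shows that order $n^2$ of them are needed for every fixed degree. Section 5 extends the bounds for linear measurements to approximate solutions and to iterations for nonlinear equations.

Three questions are left incompletely answered. For measurements of degree $d$, the lower bound has order $n^2/d^2$ and the upper bound has order $n^2/d$. For symmetric indefinite systems, the upper bound is local and exceeds the lower bound by as much as $n/2$. Finally, the results of §5 come from compactness and give no estimate of the accuracy or condition number at which they take effect.

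Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, arithmetic is exact, and $\|\cdot\|$ is the Euclidean norm. "Almost every" refers to Lebesgue measure.

## 2. Measurement

We first consider an arbitrary vector of data $z\in\mathbb F^N$.

**Definition 2.1.** An *algorithm with $T$ measurements of degree $d$* chooses, for $k=1,\dots,T$, a polynomial $\phi_k$ over $\mathbb F$ of degree at most $d$ and receives $y_k=\phi_k(z)$. It then returns an output $\xi$. The coefficients of $\phi_k$ are Borel functions of $y_1,\dots,y_{k-1}$, and $\xi$ is a Borel function of $y_1,\dots,y_T$. In a *randomized* algorithm these Borel functions have as a further argument a random seed independent of $z$. Measurements of degree one are called *linear*.

We say that a problem *needs* $T_0$ measurements on an open set of data if every algorithm with fewer is correct only on a null subset of it. By Fubini's theorem, a randomized algorithm with fewer measurements then succeeds with probability zero under any distribution having a density on that set. We may therefore work with deterministic algorithms. When no open set is named, the set of all data for which the problem is defined is meant.

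The data consistent with the first $k$ measurements form the set

$$Y_k=\{w\in\mathbb F^N:\ \phi_j(w)=y_j,\ j=1,\dots,k\}.$$

Call step $k$ *idle* if $Y_k$ and $Y_{k-1}$ coincide near $z$, and *active* otherwise. Near $z$, the set $Y_T$ is defined by the active equations alone.

**Lemma 2.2.** Let the output be a scalar, and let $g$ and $h$ be polynomials with coefficients in a countable field $K_0\subset\mathbb F$. For almost every $z$ the following statements hold.

1. The gradients at $z$ of the active $\phi_k$ are linearly independent.
2. Each active $y_k$ is transcendental over the field generated by $K_0$, the coefficients of $\phi_1,\dots,\phi_k$, and $y_1,\dots,y_{k-1}$.
3. If $g-\xi h$ vanishes at $z$, then it vanishes on $Y_T$ near $z$.

*Proof.* By the Tarski–Seidenberg theorem, idleness and statements 1 and 3 are semialgebraic conditions on $z$, $\xi$, and the coefficients of the $\phi_k$. Transcendence is a countable conjunction of polynomial inequations. Hence the exceptional set is Borel, and Fubini's theorem may be applied to it.

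Fix $j\le T$, values $y_1,\dots,y_j$, and a labeling of the first $j$ steps as idle or active. Let $M$ be the set of $z$ that produce these values and labels, and at which the gradients of the active polynomials among $\phi_1,\dots,\phi_j$ are independent. Then $M$ is open in $Y_j$ and is an analytic manifold over $\mathbb F$. We show by downward induction on $j$ that almost every point of $M$, with respect to the volume of $M$, satisfies statements 1 and 3, and statement 2 for $k>j$. The case $j=0$ is the lemma.

If $j=T$, then $\xi$ is constant on $M$. On each connected component of $M$ the function $g-\xi h$ vanishes either identically or on a null set. This gives statement 3.

If $j<T$, then $\phi_{j+1}$ is the same polynomial for all points of $M$. On a component where it is constant, the step is idle, and the component is open in one of the manifolds of level $j+1$. On any other component its critical points form a null set. So do the points where it takes one of the countably many values forbidden by statement 2. At a noncritical point, $\phi_{j+1}$ is a local coordinate whose level sets are open in manifolds of level $j+1$. Fubini's theorem and the induction hypothesis complete the proof. ∎

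By statement 1, the point $z$ is a smooth point of the set of *complex* solutions of the active equations. It therefore lies on just one irreducible component of that set, which we denote by $Y$.

**Theorem 2.3.** Let $f=g/h$, where $g$ and $h$ are relatively prime polynomials over $\mathbb F$. For almost every $z$ at which $\xi=f(z)$, the denominator $h$ has no zero on $Y$, and $f=\xi$ on $Y$.

The idea of the proof is that the algorithm, although it may be discontinuous, can be replaced by a holomorphic one having the same run at $z$. The new algorithm is defined near every point of $Y$, since all these points give the same answers, and so its output continues $f$ holomorphically along $Y$. The use of transcendental values in place of generic inputs is a familiar device of algebraic complexity theory.

*Proof.* Let $K_0$ be generated by the coefficients of $g$ and $h$, and let $z$ satisfy Lemma 2.2. Discard the idle steps and number the others $1,\dots,t$.

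The polynomial $g-\xi h$ vanishes on $Y$ near $z$. For $\mathbb F=\mathbb C$ this is statement 3. For $\mathbb F=\mathbb R$, the implicit function theorem parametrizes $Y$ near $z$ so that real parameters give real points, and a holomorphic function vanishing for real arguments vanishes identically. Since their gradients are independent, the $\phi_k-y_k$ generate the ideal of $Y$ in the local ring at $z$. Hence there are complex polynomials $\psi_0,\dots,\psi_t$ with

$$\psi_0\,(g-\xi h)=\sum_{k=1}^t\psi_k\,(\phi_k-y_k),\qquad \psi_0(z)\ne0. \tag{2.1}$$

For $1\le k\le t$, let $K_k$ be generated over $K_0$ by the coefficients of $\phi_1,\dots,\phi_k$ and by $y_1,\dots,y_{k-1}$. Then $y_k$ is transcendental over $K_k$. Let $K_{t+1}$ be generated over $K_t(y_t)$ by $\xi$ and the coefficients of the $\psi_k$. Let $\mathcal O_k$ be the ring of germs at $0$ of holomorphic functions of $\tau_1,\dots,\tau_k$. We construct a ring homomorphism $\sigma:K_{t+1}\to\mathcal O_t$ that fixes $K_0$ and satisfies

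$$\sigma(a)(0)=a\ \ (a\in K_{t+1}),\qquad \sigma(K_k)\subset\mathcal O_{k-1},\qquad \sigma(y_k)=y_k+\tau_k. \tag{2.2}$$

Adjoin the generators one at a time, in the order in which the fields were built. Suppose that $\sigma$ is defined on a field $L$ and that $a$ is the next generator.

If $a$ is transcendental over $L$, then $\sigma(a)$ may be any germ with value $a$ at $0$. Indeed, every nonzero polynomial in $a$ over $L$ is then sent to a germ that is nonzero at $0$, and hence invertible. We take $y_k+\tau_k$ when the generator being adjoined is $y_k$, and a constant germ otherwise.

If $a$ is algebraic over $L$, with minimal polynomial $\mu$, then $\mu'(a)\neq0$. By the implicit function theorem, the polynomial obtained by applying $\sigma$ to the coefficients of $\mu$ has a holomorphic root with value $a$ at $0$. This root involves only the variables already introduced, and we take it for $\sigma(a)$. This establishes (2.2).

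Apply $\sigma$ to the coefficients in (2.1). For all $w\in\mathbb C^N$, and all $\tau$ in some polydisc $\Delta$ about $0$, we obtain

$$\psi_0(w;\tau)\,[g(w)-\xi(\tau)h(w)]=\sum_{k=1}^t\psi_k(w;\tau)\,[\phi_k(w;\tau_1,\dots,\tau_{k-1})-y_k-\tau_k]. \tag{2.3}$$

The right side vanishes if we define successively

$$\tau_k(w)=\phi_k\bigl(w;\tau_1(w),\dots,\tau_{k-1}(w)\bigr)-y_k,\qquad k=1,\dots,t.$$

The set of $w$ for which this recursion stays in $\Delta$ is open, and $\tau(w)$ is holomorphic on it. The set contains $Y$, where $\tau(w)=0$. An irreducible complex variety is connected, so $Y$ lies in one connected component $\Omega$ of this set. Since $\psi_0(w;\tau(w))$ is nonzero at $z$, equation (2.3) and the identity theorem give

$$g(w)=\xi(\tau(w))\,h(w),\qquad w\in\Omega. \tag{2.4}$$

Suppose that an irreducible factor $h_1$ of $h$ had a zero in $\Omega$. By (2.4), $g$ would vanish on a nonempty open part of the irreducible hypersurface $h_1=0$, and so $h_1$ would divide $g$. This is impossible, since $g$ and $h$ remain relatively prime over $\mathbb C$. Thus $h$ has no zero on $Y$, and (2.4) gives $f=\xi$ there. ∎

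For a vector output the theorem applies to each component, with the same $Y$. We now return to (1.1).

**Corollary 2.4.** Suppose that one of the following holds.

(a) The components of $b$ are among the data, $A$ is an affine function of the remaining data with $\det A\not\equiv0$, and $x$ is sought.

(b) The data are the independent entries of a general or a symmetric matrix $A$, together with $b$ unless $b$ is a known nonzero vector, and $c^Tx$ is sought for a known $c\neq0$.

Then for almost every $z$ at which the output is correct, $\det A$ has no zero on $Y$. If a complex line through $z$ satisfies the active equations, and the matrix varies along it as $A+\alpha E$, then $A^{-1}E$ is nilpotent.

*Proof.* In case (a), Theorem 2.3 shows that the rational function $x$ is regular at every point of $Y$. So is $\partial x/\partial b$, and the identity $A\,(\partial x/\partial b)=I$ shows that $A$ is nonsingular there.

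In case (b) we have $c^Tx=c^T\operatorname{adj}(A)\,b/\det A$. The determinant of a general or symmetric matrix is irreducible of degree $n$, while the numerator is nonzero and has degree $n-1$ in $A$. Hence the fraction is in lowest terms, and Theorem 2.3 applies directly.

A line of the kind described is irreducible and contains $z$, so it lies in $Y$. Therefore $\det(I+\alpha A^{-1}E)\ne0$ for all complex $\alpha$, and $A^{-1}E$ has no nonzero eigenvalue. ∎

## 3. Optimality

In this section all measurements are linear. We begin with the upper bound. The following way of producing a conjugate pair is essentially Purcell's vector method [14]; see also [1] and [15].

**Algorithm 3.1.** Let $V$ be nonsingular, and let $Z_0=\mathbb F^n$.

1) For $k=1,2,\dots,n$
   1) Measure $v_k^HAu$ for each $u$ in a basis of $Z_{k-1}$
   2) $Z_k=\{u\in Z_{k-1}:v_k^HAu=0\}$
   3) Choose $u_k\in Z_{k-1}\setminus Z_k$
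2) Perform (1.2) with $x_0=0$, measuring each $\rho_k$.

Since $V^HA$ is nonsingular, $Z_k$ has dimension $n-k$, and the algorithm cannot break down. The pair $(U,V)$ is $A$-conjugate, and $v_k^HAu_k$ is known from statement 1.1. Statement 1 takes $n(n+1)/2$ measurements and statement 2 takes $n$.

If $b\neq0$ is known, choose $v_1,\dots,v_{n-1}$ orthogonal to $b$. Then $x_1=\dots=x_{n-1}=0$ and $\rho_n=v_n^Hb$, so that statement 2 takes no measurements.

For the lower bound, note that $W=Y_T$ is now an affine space of dimension at least $N-T$, and that $Y$ is its complexification. Let $\mathcal E$ be the linear space of differences $A'-A$, where $A'$ ranges over the matrices of the systems in $W$. By Corollary 2.4, for almost every system at which the algorithm is correct,

$$A^{-1}E\ \text{ is nilpotent for every } E \text{ in the complex span of }\mathcal E. \tag{3.1}$$

Equivalently, the measurements determine $\det A$.

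Suppose that $A$ ranges over a linear space $\mathcal A$, that $b$ is measured, and that $x$ is sought. Every system $(A',b')$ in $W$ satisfies $b'=A'x$, so $\dim W=\dim\mathcal E$. Hence

$$T\ge\dim\mathcal A+n-\dim\mathcal E. \tag{3.2}$$

Gerstenhaber's theorem [9] states that a linear space of nilpotent matrices in $\mathbb F^{n\times n}$ has dimension at most $n(n-1)/2$, and that a space of this dimension is similar over $\mathbb F$ to the space of all strictly lower triangular matrices. Thus $\dim\mathcal E\le n(n-1)/2$. We substitute this in (3.2) or, when $b$ is known, in $T\ge n^2-\dim\mathcal E$. The result is the following theorem.

**Theorem 3.2.** For general $A\in\mathbb F^{n\times n}$ and $b\in\mathbb F^n$, the solution of (1.1) needs $n(n+3)/2$ linear measurements. If $b\ne0$ is known, the solution needs $n(n+1)/2$, and so does any one of its components. Algorithm 3.1 attains both numbers for every nonsingular $A$.

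The case of equality shows what an optimal algorithm must learn.

**Theorem 3.3.** Let an algorithm for the general system (1.1) make $n(n+3)/2$ linear measurements, or $n(n+1)/2$ with $b\ne0$ known. For almost every system that it solves, there is an $A$-conjugate pair $(U,V)$ such that a system $(A',b')$ is consistent with the measurements if and only if

$$V^HA'U\ \text{ is unit lower triangular and }\ A'x=b'. \tag{3.3}$$

*Proof.* The inequalities above force $\dim\mathcal E=n(n-1)/2$. By Gerstenhaber's theorem there is a $U$ for which $U^{-1}A^{-1}\mathcal EU$ is the space of strictly lower triangular matrices. Set $V^H=(AU)^{-1}$. Then

$$V^H(A+E)U=I+U^{-1}A^{-1}EU,$$

which is unit lower triangular exactly when $E\in\mathcal E$. On $W$ the right-hand side is $b'=A'x$, and (3.3) follows. ∎

Any member of $W$ may play the part of $A$ in this construction, so the pair can be found from the measurements alone. Moreover, the step lengths in (1.2), started from $0$, are the coordinates of $x$ in the basis $U$. Hence (3.3) describes exactly the systems for which $(U,V)$ is conjugate with the same diagonal and (1.2) takes the same steps. The theorem does not prescribe the individual measurements, but their combined content is that of a conjugate direction method.

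We next apply the same reasoning to four special problems. In each of them $b$ is measured and $x$ is sought.

**1. Positive definite systems.** Let $\mathcal A$ be any linear space of real symmetric matrices. *On the positive definite members of $\mathcal A$, the solution needs $\dim\mathcal A+n$ linear measurements.*

Indeed, $A^{-1}E$ is similar to the symmetric matrix $A^{-1/2}EA^{-1/2}$, so it is nilpotent only if $E=0$. Thus all the data must be determined, whatever sparsity or other linear structure is present. When $\mathcal A$ consists of all symmetric matrices, Corollary 2.4(b) shows that an algorithm computing even one component of $x$ must determine all of $A$.

**2. Indefinite systems.** Let $\mathcal A$ consist of all real symmetric matrices, and consider those with $p$ positive and $q$ negative eigenvalues, where $p+q=n$. *The solution needs $n(n+3)/2-pq$ linear measurements. In a neighborhood of any given matrix of this inertia, $n(n+3)/2-pq+\min(p,q)$ suffice.*

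Write $A=C^TJC$ with $J=\operatorname{diag}(I_p,-I_q)$, and write $E=C^TE'C$. Then $A^{-1}E$ is similar to $JE'$. If the off-diagonal $p\times q$ block of $E'$ vanishes, then $JE'$ is symmetric, and (3.1) forces $E=0$. Hence $\dim\mathcal E\le pq$, and (3.2) gives the lower bound.

For the upper bound suppose that $q\le p$, and let $Z_0=\mathbb R^n$. The following conjugation is related to Luenberger's hyperbolic pairs [12] and to the antitriangular factorization [13].

1) For $k=1,2,\dots,q$
   1) Choose a plane in $Z_{k-1}$ on which the form $A$ is indefinite, and measure the form on it
   2) Find a basis $s_k,w_k$ of the plane with $s_k^TAs_k=0$ and $s_k^TAw_k=1$
   3) Complete the measurement of $s_k^TA$ on $Z_{k-1}$
   4) $Z_k=\{u\in Z_{k-1}:s_k^TAu=0,\ s_k^Tu=0\}$
2) Measure the form on $Z_q$, and find a basis $R$ of $Z_q$ with $R^TAR$ diagonal.

The form has inertia $(p-k,q-k)$ on $Z_k$, so suitable planes exist. Choose them in advance for the given matrix. For nearby matrices use their orthogonal projections on the current $Z_{k-1}$, with $s_k$ chosen continuously. The form remains indefinite on these planes.

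The relations $s_k^TAs_k=0$ and $s_k^TAZ_k=0$ show that

$$U=(w_1,\dots,w_q,R,s_q,\dots,s_1),\qquad V=(s_1,\dots,s_q,R,w_q,\dots,w_1)$$

is an $A$-conjugate pair with known diagonal. Pass $k$ takes $\dim Z_{k-1}+1=n-2k+3$ measurements. Including those of (1.2), the total is

$$q(p+2)+\tfrac12(p-q)(p-q+1)+n=\tfrac12n(n+3)-pq+q.$$

Thus, locally, a system with $p=q$ takes about half as many measurements as a positive definite one.

**3. Sparse systems.** Let $\mathcal A$ consist of all matrices supported on a set $\Gamma$ of positions that includes the diagonal. Let $\gamma$ be the least number of positions of $\Gamma$ on or above the diagonal, over all simultaneous permutations of rows and columns. *The solution needs $n+\gamma$ linear measurements.*

Suppose that an algorithm succeeds on a set of positive measure, and put $D=|\Gamma|+n-T$. We may assume that $D>0$. Consider the nonsingular complex matrices $A$ of pattern $\Gamma$ for which some $D$-dimensional complex space $\mathcal E$ of matrices of that pattern satisfies (3.1). Since the Grassmannian is projective, these form a Zariski closed subset of the nonsingular matrices of the pattern. The subset meets $\mathcal A$ in a set of positive measure, so it contains all of them, and in particular $A=I$. Thus there is a $D$-dimensional space of nilpotent matrices supported on $\Gamma$.

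We bound $D$ by a degeneration of the kind used in [8]; compare also [4]. Transform the space by the similarity $\operatorname{diag}(\alpha^{2},\alpha^{4},\dots,\alpha^{2^n})$ and let $\alpha\to0$. The limit in the Grassmannian consists of nilpotent matrices, is supported on $\Gamma$, and is invariant under these similarities. The numbers $2^i-2^j$ with $i\neq j$ are distinct and nonzero, so the limit is spanned by diagonal matrices and matrices $e_ie_j^T$. Nilpotence excludes nonzero diagonal matrices, and it excludes a directed cycle among the positions $(i,j)$. Hence $D$ positions of $\Gamma$ can be permuted below the diagonal. This gives $D\le|\Gamma|-\gamma$, or $T\ge n+\gamma$.

Conversely, almost every $A\in\mathcal A$ has nonzero leading principal minors. Run Algorithm 3.1 with $V=I$, using the basis of $Z_{k-1}$ whose last $n-k+1$ rows form the identity. The measured values are the entries of the upper triangular factor in Gaussian elimination, and structural zeros need not be measured.

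The bound is therefore attained, for almost every system, if $\Gamma$ is symmetric and has an elimination order without fill. It is also attained for band matrices, after reversing the order if necessary. If the smaller of the two bandwidths is $q$, the exact count is $(q+2)n-q(q+1)/2$.

**4. Least squares.** Let $A\in\mathbb R^{m\times n}$ have rank $n$. *Finding the $x$ that minimizes $\|b-Ax\|$ needs $mn-n(n-3)/2$ linear measurements, and this number suffices.*

By Theorem 2.3, the rational function $x=(A^TA)^{-1}A^Tb$ is regular on $Y$. So are $H=\partial x/\partial b$ and $HH^T=(A^TA)^{-1}$. Thus $\det A^TA$ has no zero on the complex affine space $Y$, and is constant there. This determinant is the sum of the squares of the minors of order $n$ of $A$. Each minor is therefore a bounded polynomial on the real affine space $W$, and so is constant.

It follows that every $(A',b')\in W$ has $A'=A(I+K)$ with $\det(I+K)=1$. The matrices $K$ form a linear space, and hence a space of nilpotent matrices. Moreover, $b'-A'x$ is orthogonal to the column space of $A$. Consequently

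$$m(n+1)-T\le\dim W\le\tfrac12n(n-1)+(m-n),$$

which is the lower bound.

For the upper bound, measure the component of the $k$-th column of $A$ orthogonal to the preceding columns, for $k=1,\dots,n$. This takes $m-k+1$ measurements, and the results determine $Q$ and the diagonal of $R$ in the factorization $A=QR$. Now apply (1.2) to $Q^TAx=Q^Tb$, with $U=V=(e_n,\dots,e_1)$. The total is $mn-n(n-1)/2+n$.

## 4. Polynomial Measurements

When $d>1$ the variety $Y$ may be curved, and Gerstenhaber's theorem no longer applies. However, a variety defined by few equations of low degree contains many planes. To count them we use the theorem of Charbonnel and Moreau [5] on the nilpotent bicone. For matrices it states that the variety

$$\mathcal B_n=\{(K_1,K_2)\in(\mathbb C^{n\times n})^2:\ \alpha K_1+\beta K_2\text{ is nilpotent for all }\alpha,\beta\in\mathbb C\}$$

has dimension $3n(n-1)/2$.

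**Theorem 4.1.** Let $A\in\mathbb F^{n\times n}$ be general, let $b$ be measured or known and nonzero, and let $c\ne0$ be known. Then $c^TA^{-1}b$ needs at least

$$\frac{n(n+3)}{d(d+3)}$$

measurements of degree $d$. For symmetric matrices, and in particular for real positive definite ones, the bound holds with $n$ replaced by $\lfloor n/2\rfloor$.

*Proof.* Suppose that the algorithm succeeds on a set of positive measure. Take a system at which it is correct and the conclusion of Corollary 2.4 holds. Consider the pairs of complex matrices $(E_1,E_2)$ such that, for every active $k$,

$$\phi_k(A+\alpha E_1+\beta E_2,\ b)=y_k\quad\text{for all }\alpha,\beta. \tag{4.1}$$

The left side has degree at most $d$ in $\alpha$ and $\beta$, and its constant term is $y_k$. Each $k$ therefore imposes at most $\binom{d+2}{2}-1=d(d+3)/2$ polynomial equations on $(E_1,E_2)$. The pair $(0,0)$ satisfies them, so the solutions form a variety of dimension at least $2n^2-Td(d+3)/2$.

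By Corollary 2.4, every solution has $(A^{-1}E_1,A^{-1}E_2)\in\mathcal B_n$. Hence

$$2n^2-\tfrac12Td(d+3)\le\tfrac32n(n-1),$$

which is the first assertion.

For symmetric $A$, let $m=\lfloor n/2\rfloor$. There is a nonsingular complex matrix $C$ giving the first equation below, and we restrict (4.1) to perturbations of the form given by the second:

$$A=C^T\begin{pmatrix}0&I_m\\I_m&0\end{pmatrix}C,\qquad E_i=C^T\begin{pmatrix}0&K_i^T\\K_i&0\end{pmatrix}C .$$

When $n$ is odd, the two middle factors receive a further diagonal block, $1$ and $0$ respectively. Nilpotence of $A^{-1}(\alpha E_1+\beta E_2)$ implies nilpotence of $\alpha K_1+\beta K_2$. The same count now applies to $(K_1,K_2)$ and $\mathcal B_m$. ∎

For general $A$ and known $b$, the bound is within a factor of two of the truth at both ends of the range $1\le d\le n$. At $d=1$ this follows from Theorem 3.2. At $d=n$, the numerator and denominator in Cramer's rule are two measurements.

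For intermediate degrees, the usual block Krylov construction gives an upper bound. Put $k=\lceil d/2\rceil$, $s=\lceil n/k\rceil$, and $P_0=(e_1,\dots,e_s)$. Let $P$ consist of the first $n$ columns of $(P_0,AP_0,\dots,A^{k-1}P_0)$, and form $Q$ in the same way from $A^T$. We have $P=I$ when $Ae_i=e_{i+s}$ for $i\le n-s$, and $Q=I$ for the transpose of such a matrix. Hence $P$ and $Q$ are nonsingular for almost every $A$, and then

$$x=P\,(Q^TAP)^{-1}Q^Tb.$$

The entries of $Q^TAP$ are among those of $P_0^TA^jP_0$ for $1\le j\le2k-1$. After measuring these and $Q^Tb$, we obtain $x$ by measuring the product of $P$ with a known vector. For $d\le n$ the total is at most $(2k-1)s^2+2n\le18n^2/d$.

## 5. Approximation

We return to linear measurements. The lower bounds of §3 do not depend on the output being exactly right, because a limit of algorithms is again an algorithm.

**Lemma 5.1.** Let $z$ be standard Gaussian in $\mathbb F^N$, and let $\xi_1,\xi_2,\dots$ be uniformly bounded outputs of randomized algorithms with $T\le N$ linear measurements. Then a subsequence of $(z,\xi_j)$ converges in distribution to $(z,\xi)$, where $\xi$ is the output of another such algorithm.

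*Proof.* By orthogonalizing the measurements and replacing redundant ones, we may assume that $y_k=\ell_k^Hz$ with the $\ell_k$ orthonormal. After the output is returned, continue measuring until the $\ell_k$ form a basis. This gives a record

$$(\ell_1,y_1,\dots,\ell_T,y_T,\ \xi_j,\ \ell_{T+1},y_{T+1},\dots,\ell_N,y_N).$$

In it each $y_k$ is standard Gaussian and independent of everything preceding it, and $z=\sum y_k\ell_k$.

The distributions of the records are tight, so a subsequence converges. Orthonormality and the stated property of the $y_k$ pass to the limit. Now let an algorithm draw each $\ell_k$, and its output, from the limiting conditional distribution given the preceding entries. On Gaussian data its record has the limiting distribution. Since $z$ is a continuous function of the record, the lemma follows. ∎

**Theorem 5.2.** Let $f$ be continuous on an open set $G\subset\mathbb F^N$, and suppose that $f$ needs $T+1$ linear measurements on $G$, where $T<N$. For every $\delta>0$ there is an $\epsilon>0$ such that, for standard Gaussian $z$, every randomized algorithm with $T$ linear measurements satisfies

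$$\Pr\{z\in G,\ \|\xi-f(z)\|\le\epsilon\}\le\delta.$$

*Proof.* Otherwise there are algorithms violating the inequality with $\epsilon_j\to0$. Choose a compact set $C\subset G$ with $\Pr\{z\in G\setminus C\}<\delta/2$. Replace by zero any output of norm greater than $1+\max_C\|f\|$, and apply Lemma 5.1. For each $\eta>0$, the event that $z\in C$ and $\|\xi-f(z)\|\le\eta$ is closed, so it has probability at least $\delta/2$ in the limit. The limiting algorithm is therefore exact on $G$ with positive probability, a contradiction. ∎

If ill-conditioned matrices are admitted, even a fixed reduction of the residual takes the full count.

**Theorem 5.3.** Let $n\ge2$, $0<\theta<1$, and $\delta>0$, and let $b=e_n$ be known. There is a finite $\kappa=\kappa(n,\theta,\delta)$ with the following property. If a randomized algorithm with $T$ linear measurements achieves $\|b-A\xi\|\le\theta$ with probability at least $\frac12+\delta$ for every $A$ of condition number at most $\kappa$, then $T\ge n(n+1)/2$.

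*Proof.* Suppose that such algorithms exist with $T=n(n+1)/2-1$ for a sequence $\kappa_j\to\infty$. Let $S$ be a standard Gaussian matrix. Write its first $n-1$ rows as $(B,-r)$, with $B$ square, and its last row as $a^T$. Apply the $j$-th algorithm to

$$A=\operatorname{diag}(\sqrt{\kappa_j},\dots,\sqrt{\kappa_j},1)\,S.$$

Its measurements are linear in $S$, and the condition number of $A$ is at most $\kappa_j$ with probability tending to one. A successful output satisfies $\|\xi\|\le2\|S^{-1}\|$, so the outputs can be uniformly bounded at a cost of less than $\delta/2$ in probability. Lemma 5.1 gives an algorithm with $T$ measurements for which

$$(B,-r)\,\xi=0,\qquad|a^T\xi-1|\le\theta \tag{5.1}$$

with probability greater than $\frac12$.

When (5.1) holds, $\xi\ne0$, and dividing $\xi$ by its last component almost surely gives $B^{-1}r$ in the first $n-1$ places. Fix the seed and apply Corollary 2.4(a) to this system of order $n-1$. As in §3, the projection of $W$ on the coordinates $(B,r)$ has dimension at most $(n-1)(n-2)/2$. But

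$$\dim W\ge n^2-T=\tfrac12(n-1)(n-2)+n.$$

Hence $W$ permits every change in $a$, which means that no measurement involves $a$.

Conditional on the seed and on any sequence of answers for which no measurement involves $a$, the vector $a$ is still standard Gaussian. So $\operatorname{Re}a^T\xi>0$ has conditional probability at most $\frac12$. Thus (5.1) has probability at most $\frac12$, a contradiction. ∎

Stewart [17] suggested applying conjugate directions to nonlinear equations $F(x)=0$, where $F:\mathbb F^n\to\mathbb F^n$. Consider a step that starts from a point $x_0$, with no information retained from earlier steps. It evaluates $T$ linear functionals of $F$, such as component values or directional derivatives, and returns $x_1$. Its choices are Borel functions of $x_0$ and the earlier values.

**Corollary 5.4.** Suppose that for every affine $F$ with nonsingular derivative and zero $x_*$, the step satisfies $\|x_1-x_*\|=o(\|x_0-x_*\|)$ as $x_0\to x_*$. Then $T\ge n(n+3)/2$.

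*Proof.* Let $A$, $b$, and $x_*$ be independent and standard Gaussian. For $\alpha>0$ put $x_0=x_*-\alpha A^{-1}b$ and

$$F(x)=A(x-x_*)=A(x-x_0)-\alpha b.$$

By hypothesis, $(x_1-x_0)/\alpha\to A^{-1}b$ almost surely as $\alpha\to0$. Given $x_0$ and $\alpha$, each functional of $F$ is a linear measurement of $(A,b)$.

The distribution of $(A,b,x_0)$ tends in total variation to that of $(A,b,x_*)$. We may therefore replace $x_0$ by an independent Gaussian seed, and the error still tends to zero in probability. By Theorems 3.2 and 5.2, this is impossible if $T<n(n+3)/2$. ∎

The bound is the number of component values used in one step of Brown's method [3].
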